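# When Skewness Stops Being Logarithmic in Decentralized Optimization over Digraphs: Equilibrium Drift, Sharp Threshold, and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Huang, Xin and Yuan showed that a fixed column-stochastic matrix with spectral gap $1-\beta$ and equilibrium skewness $\kappa$ can slow decentralized non-convex optimization by a factor $(1+\ln\kappa)/(1-\beta)$. We determine this factor for all network sizes, all $\kappa\ge1$ and all $\beta\in[1/2,1)$, and we allow the matrix to change in every round. If the entries of the equilibrium vector change by a relative amount at most $\delta$ per round, the optimal factor on $n$ nodes is $\min\{n,\tau\}$, where
$$\tau=\frac{1+\ln\kappa}{1-\beta}+\kappa\Big(\frac1{1-\beta}-\frac1\delta\Big)_+ .$$
The logarithmic dependence on skewness therefore survives exactly as long as the drift does not exceed the spectral gap. Beyond that point the dependence is linear. Our bounds match up to absolute constants for exact gradients, and up to a factor $\ln(2+\min\{n,\sigma^2/\epsilon^2\})$ for gradient variance $\sigma^2$ and accuracy $\epsilon$. The upper bound uses a new variant of Push-Sum that works at and across the threshold.

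## 1 Introduction

We study $n$ nodes that cooperate over directed links to solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
The losses are smooth and may be non-convex, and only node $i$ can sample gradients of $f_i$. Communication uses column-stochastic mixing matrices, which the nodes can form from their out-degrees. We count the rounds needed to reach $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

### 1.1 On a fixed digraph, skewness costs a logarithm

Let $W$ be a primitive column-stochastic matrix with equilibrium vector $\pi$, so that $W\pi=\pi$ and $\mathbf 1^\top\pi=1$. Liang, Huang, Xin and Yuan [1] describe $W$ by
$$\beta_\pi=\|W-\pi\mathbf 1^\top\|_\pi,\qquad \kappa_\pi=\max_i\pi_i/\min_i\pi_i .$$
In terms of rounds, their main theorem is the lower bound
$$\Omega\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{1+\ln\kappa_\pi}{1-\beta_\pi}\cdot\frac{L\Delta}{\epsilon^2}\Big).\tag{2}$$
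Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. The bound is proved for matrices with $\ln\kappa_\pi\asymp n(1-\beta_\pi)$. Their MG-Push-DIGing method attains it with $\ln\kappa_\pi$ replaced by $\ln(n\kappa_\pi)$.

### 1.2 On a changing digraph, its cost was unknown

Push-Sum methods are often run on networks whose links change [2, 3]. For doubly-stochastic matrices, arbitrary changes still permit a network factor of $1/(1-\beta)$, up to logarithms [4]. All such matrices share one equilibrium, whereas a column-stochastic sequence can move its equilibrium. This raises three questions.

- Which feature of a changing network decides whether (2) remains attainable?
- What is the lower bound when size, gap, skewness and this feature are prescribed independently?
- Can that bound be attained without knowing the future links?

### 1.3 Main results

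#### 1.3.1 Equilibrium drift

Let $\pi_t$ be the equilibrium of the matrix used in round $t$. We say that the *equilibrium drift* is at most $\delta\in[0,1]$ if
$$|\pi_{t+1,i}-\pi_{t,i}|\le\delta\max\{\pi_{t,i},\pi_{t+1,i}\}\qquad\text{for all }t,i.\tag{3}$$
Static networks have $\delta=0$, and $\delta=1$ is no restriction. For matrices with $\beta_{\pi_t}\le\beta$ and $\kappa_{\pi_t}\le\kappa$, define
$$\tau=\tau_0+\tau_1,\qquad \tau_0=\frac{1+\ln\kappa}{1-\beta},\qquad \tau_1=\kappa\Big(\frac1{1-\beta}-\frac1\delta\Big)_+,\tag{4}$$
with $\tau_1=0$ when $\delta=0$.

#### 1.3.2 Lower bound

For all $n\ge2$, $\beta\in[1/2,1)$, $\kappa\ge1$ and $\delta\in[0,1]$, Theorem 1 shows that linear-spanning algorithms need
$$\Omega\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\min\{n,\tau\}\frac{L\Delta}{\epsilon^2}\Big)\tag{5}$$
rounds. The choice $\delta=0$, $\ln\kappa=n(1-\beta)\ge1$ recovers (2). When $\delta\ge2(1-\beta)$ we have $\tau\asymp\kappa/(1-\beta)$, so the dependence on skewness is exponentially larger than in (2).

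#### 1.3.3 Matching algorithms

Theorem 3 attains (5) up to the factor
$$\Lambda=\ln\big(2+\min\{n,\sigma^2/\epsilon^2\}\big)$$
and a start-up term that is logarithmic in the initial heterogeneity. The factor $\Lambda$ is a constant for exact gradients. Thus both terms of (4) have the right order, and the threshold $\delta=1-\beta$ is exact.

| Networks | Reference | Lower bound | Upper bound |
|---|---|---|---|
| Static | [1] | $\tau_0$, if $\ln\kappa\asymp n(1-\beta)$ | $\tau_0+\frac{\ln n}{1-\beta}$ |
| Time-varying, $\kappa=1$ | [4] | $\frac1{1-\beta}$ | $\tilde O\big(\frac1{1-\beta}\big)$ |
| $\delta\le1-\beta$, including static | This paper | $\tau_0$ | $\tau_0+\frac{\Lambda}{1-\beta}$ |
| Any $\delta$ | This paper | $\tau_0+\tau_1$ | $(\tau_0+\tau_1)\Lambda$ |

*Table 1. Order of the factor multiplying $L\Delta/\epsilon^2$, for $n\gtrsim\tau$. Every entry comes with the additive term $L\Delta\sigma^2/(n\epsilon^4)$.*

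### 1.4 Related work

The closest works are [1] and [4]. The framework of [1] has been extended to static row-stochastic matrices [5] and to heavy-tailed noise [6]. On changing column-stochastic networks, the general bounds in [2, 3] contain constants exponential in $n$. More recently, [7] obtained exact convergence with changing row-stochastic matrices, and [8] showed that stochastic Push-Pull can lose its linear speedup on periodic digraphs. These works do not determine the optimal dependence on skewness for changing networks.

Lower bounds built on a moving bottleneck appear in [4, 9, 10], and the back-and-forth motion we use appears in [10]. Those networks have a uniform equilibrium. In our construction the bottleneck is a moving peak of the equilibrium, and the spectral gap must be computed without losing a constant. The hard losses come from [11, 12].

Singular-value estimates for inhomogeneous Markov chains are developed in [13, 14], and Lemma 1 is an elementary estimate of that kind. The harm that fluctuating degrees can do to consensus is studied in [15]. Our outer loop is gradient tracking with batching and repeated gossip, as in [1, 4, 16]. The new ingredients are the hard networks (Proposition 2), the overlap estimate (Lemma 4), and the averaging routine built on it.

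### 1.5 Notations

We write $\lambda=1-\beta$, $\alpha=1-\delta$, $J=\mathbf 1\mathbf 1^\top/n$ and $Q=I-J$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. We set $\|z\|_\pi^2=\sum_iz_i^2/\pi_i$ and use the same symbol for the induced matrix norm. Let $\Pi_t=\mathrm{diag}(\pi_t)$. Inequalities between vectors or matrices are entrywise.

A bold letter such as $\mathbf x\in\mathbb R^{n\times d}$ stacks local vectors, and $\bar x$ is their mean. All constants in $O$, $\Omega$ and $\Theta$ are absolute, and we do not optimize them. We fix $\eta_0=10^{-5}$.

## 2 Drift as the third metric

### 2.1 Drifting column-stochastic matrices

In round $t$ the nodes can replace a stacked variable $\mathbf z$ by $W_t\mathbf z$. The sequence $(W_t)_{t\ge0}$ is fixed before the run. Throughout, $n\ge2$, $\beta\in[1/2,1)$, $\kappa\ge1$ and $\delta\in[0,1]$.

**Assumption 1 (Mixing matrices).** Every $W_t$ is nonnegative, primitive and column-stochastic, with $\beta_{\pi_t}\le\beta$ and $\kappa_{\pi_t}\le\kappa$. The equilibria satisfy (3).

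No bound is placed on the number of links that change. For example, if every node has equal in- and out-degree $d_{t,i}$, the usual out-degree weights give $\pi_{t,i}\propto1+d_{t,i}$. Any degree-preserving rewiring then has zero drift.

### 2.2 Network influence on matrix products

The matrix $P_t=\Pi_t^{-1}W_t\Pi_t$ is row-stochastic. For $t>s$, put
$$\Phi_{t,s}=W_{t-1}\cdots W_s,\qquad \Psi_{t,s}=P_{t-1}\cdots P_s .$$

**Lemma 1.** Let Assumption 1 hold with $\delta<1$, and put $q=\beta^2/\alpha$.

1. $\Phi_{t,s}\ge\kappa^{-2}\alpha^{t-s}\Psi_{t,s}$.
2. Both $\|\Phi_{t,s}Q\|$ and $\|Q\Psi_{t,s}\|$ are at most $\kappa q^{(t-s)/2}$.
3. If $\delta\le(1+\eta_0)\lambda$, then $q\le1-\lambda/2$ and $\|\Phi_{t,s}\|,\|\Psi_{t,s}\|\le2\kappa$.

### 2.3 Drift can hold information back

Lemma 1 says that the products forget their input quickly, even for $\delta$ slightly above $\lambda$. This does not ensure that information reaches most nodes.

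Let $\mathcal N_1$ be the first $\lfloor n/3\rfloor$ nodes and $\mathcal N_2$ the last $\lfloor n/3\rfloor$ nodes. We call $s$ consecutive rounds a *sweep* if there are node sets $U_0\supseteq\dots\supseteq U_s$ such that:

- one of $\mathcal N_1,\mathcal N_2$ lies in $U_s$, and the other is disjoint from $U_0$;
- in the $j$-th of these rounds, nodes of $U_j$ receive only from nodes of $U_{j-1}$.

**Proposition 2.** Suppose $\min\{n,\tau\}\ge76$. Some sequence satisfying Assumption 1 consists of consecutive sweeps of a common length $s\ge\min\{n,\tau\}/152$. If $\delta\le\lambda$, this sequence can be taken constant.

## 3 Lower bound over drifting digraphs

### 3.1 Assumptions

We translate the common starting point to $0$.

**Function class.** The dimension $d$ is arbitrary.

**Assumption 2 (Losses).** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le\zeta^2$.

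The constant $\zeta$ concerns only the starting point. The upper bounds in [1] also depend on the initial gradients.

**Gradient oracle class.** Every oracle call uses fresh, independent randomness.

**Assumption 3 (Oracles).** A call by node $i$ at $x$ returns $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2$.

**Algorithm class.** As in [1], we consider linear-spanning algorithms. In round $t$, each node makes at most one oracle call and then communicates through $W_t$. Its queries and outgoing vectors lie in the span of the gradients and messages it has obtained. The output lies in the span of all stored vectors.

For the lower bound, nodes may send any number of vectors in parallel, exchange scalars freely, and know the entire sequence $(W_t)$.

### 3.2 Lower bound

**Theorem 1.** Let $L,\Delta>0$, $\sigma\ge0$ and $0<\epsilon^2\le10^{-6}L\Delta$. There are matrices, losses and oracles satisfying Assumptions 1–3, with $\zeta^2\le L\Delta$, such that every linear-spanning algorithm reaching $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $K$ rounds has
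$$K=\Omega\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\min\{n,\tau\}\frac{L\Delta}{\epsilon^2}\Big).$$
If $\delta\le1-\beta$, the network can be taken static.

**Comparison with the static bound.** Solving for $\epsilon$ gives the worst-case rate
$$\Omega\Big(\min\Big\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nK}}+\frac{\min\{n,\tau\}L\Delta}{K}\Big\}\Big).$$
This extends [1, Theorem 1] to independent values of $n$, $\beta$ and $\kappa$, and adds the term $\tau_1$.

**Intuition for the threshold.** Suppose the nodes that have seen a message carry equilibrium mass $x$. Our slowest matrices multiply the odds $x/(1-x)$ by $\beta^{-2}$ per round. Drift can multiply the same odds by $(1-\delta)^2$. The two effects balance at $\delta=1-\beta$.

## 4 Matching algorithms

We distinguish three levels of knowledge about the network.

- *Oblivious* nodes know only $n,\beta,\kappa,\delta$.
- *Weight-aware* nodes also know one current number: in round $t$, node $i$ knows $\theta_{t,i}=\pi_{t,i}/\max_j\pi_{t,j}$. In the example of Section 2.1, this is $(1+d_{t,i})/(1+\max_jd_{t,j})$.
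- *Fully informed* nodes know the whole sequence. We use them only to cover the case $n<\tau$.

Every routine below sends one $d$-vector and at most one scalar per node and round.

### 4.1 Echo-Push-Sum

Push-Sum [17] divides a propagated vector by a propagated weight. Under drift, a node may hold substantial weight at one time and almost none later. We therefore let every node re-inject a small multiple of its past states. Given integers $R,T\ge1$, run
$$z_{t+1}=\begin{cases}W_tz_t,&0\le t<R,\\ W_t\big(z_t+T^{-2}\sum_{s=R}^tz_s\big),&R\le t<R+T.\end{cases}\tag{6}$$
Write $z_{R+T}=Bz_0$. The nodes run (6) on the data and, in parallel, on $\mathbf 1$, which gives $c=B\mathbf 1$. Node $i$ then divides by $\max\{c_i,c_*\}$, where $c_*>0$ is a fixed floor. The resulting linear map is
$$A=\mathrm{diag}(\max\{c_i,c_*\})^{-1}B .$$

**Lemma 3.** Let Assumption 1 hold with $\delta\le(1+\eta_0)\lambda$, and let $\nu\in(0,1]$. There are $R,T,c_*$, depending only on $\beta,\kappa,\delta,\nu$, such that
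$$R+T=O\big(\tau+\lambda^{-1}\ln(1/\nu)\big),\qquad \|A-J\|\le2\nu .$$
If $\nu^2n<1$, then also $A\mathbf 1=\mathbf 1$.

### 4.2 Restoring exact row and column sums

Call $M$ an *$\omega$-averager* if
$$M\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top M=\mathbf 1^\top,\qquad\|M-J\|\le\omega .$$
Negative entries are allowed. We turn an approximate average $A$ into an averager by
$$M=I-(I-C)(I-A)(I-P),\tag{7}$$
where $C$ preserves sums and $P$ preserves constant vectors. The three factors are executed on consecutive time intervals.

**Theorem 2 (Averaging).** Let Assumption 1 hold and let $\omega\in(0,1/2]$. Starting from any round, the nodes can apply an $\omega$-averager in $R_{\rm av}(\omega)$ rounds, as follows. The averager does not depend on the data.

| Case | Knowledge | Drift | $R_{\rm av}(\omega)$ |
|---|---|---|---|
| (a) | weight-aware | any | $O(\tau\ln(1/\omega))$ |
| (b) | weight-aware | $\delta\le(1+\eta_0)\lambda$ | $O(\tau+\lambda^{-1}\ln(1/\omega))$ |
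| (c) | oblivious | $\delta\le(1+\eta_0)\lambda$ | $O(\tau+\lambda^{-1}\ln(n/\omega))$ |
| (d) | oblivious | $\delta\le\lambda/2$ | $O(\tau+\lambda^{-1}\ln(1/\omega))$ |
| (e) | fully informed | any | $2n$ |

### 4.3 Gradient tracking with averagers

Put $\varsigma=\min\{n,\sigma^2/\epsilon^2\}$ and
$$K_0=\Big\lceil\frac{48L\Delta}{\epsilon^2}\Big\rceil,\quad S=1+\Big\lfloor\frac{6\sigma^2}{n\epsilon^2}\Big\rfloor,\quad \omega=\frac1{15\sqrt{1+\varsigma}},\quad \omega_0=\frac{\omega}{\sqrt{1+\zeta^2/(L\Delta)}} .$$

**Algorithm 1.** Row $i$ of $\mathbf g^{(k)}$ is the mean of $S$ oracle calls at $x_i^{(k)}$.

1. Set $\mathbf x^{(0)}=0$. Obtain $\mathbf y^{(0)}$ by applying an $\omega_0$-averager to $\mathbf g^{(0)}$.
2. For $k=0,\dots,K_0-1$, use $\omega$-averagers $M_k,M_k'$ to compute
$$\mathbf x^{(k+1)}=M_k\big(\mathbf x^{(k)}-\tfrac1{2L}\mathbf y^{(k)}\big),\qquad \mathbf y^{(k+1)}=M_k'\big(\mathbf y^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}\big).$$
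3. Output $\hat x=x_i^{(k)}$ for a uniformly random node $i$ and index $k<K_0$.

**Theorem 3 (Convergence).** Let Assumptions 1–3 hold and let $\epsilon^2\le L\Delta$. Algorithm 1 reaches $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in
$$O\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+R_{\rm av}(\omega)\frac{L\Delta}{\epsilon^2}+R_{\rm av}(\omega_0)\Big)$$
rounds. In particular, for every $\delta$, weight-aware nodes need at most
$$O\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\tau\Lambda\frac{L\Delta}{\epsilon^2}+\tau\ln\Big(1+\frac{\zeta^2}{L\Delta}\Big)\Big).$$

**Optimality.** Suppose $\zeta^2\ge L\Delta$ and $\ln(\zeta^2/(L\Delta))=O(L\Delta/\epsilon^2)$, so that the start-up term is absorbed. Theorems 1–3 show that the minimax number of rounds is
$$\Theta\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\min\{n,\tau\}\frac{L\Delta}{\epsilon^2}\Big)$$
in each of the following cases:

- $\sigma=O(\epsilon)$, which includes exact gradients;
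- $\sigma^2/\epsilon^2\ge n\tau\ln n$;
- $n\le\tau$;
- $\delta\le1-\beta$ and $\varsigma\le\kappa^{O(1)}$.

In the remaining cases our bounds differ by a factor $O(\Lambda)$.

**Comparison with MG-Push-DIGing.** By case (c), oblivious nodes keep the guarantee of [1] for all drifts up to and including the spectral gap. On static networks, case (d) replaces the term $\ln n$ of [1] by $\Lambda$.

## 5 Conclusion

Spectral gap, skewness and drift determine the worst-case network factor through formula (4). Skewness enters logarithmically when $\delta\le1-\beta$ and linearly when $\delta>1-\beta$.

Two questions are not settled here. Our lower bound does not match the factor $\Lambda$ at intermediate noise levels. Also, for $\delta>(1+\eta_0)(1-\beta)$ our algorithm needs the current weights $\theta_{t,i}$, and we do not know whether oblivious nodes can attain the same bound.

## Appendix A. Proof of Lemma 1

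All entries of $\pi_t$ lie in $[1/(n\kappa),\kappa/n]$, and (3) gives $\pi_{t\pm1}\ge\alpha\pi_t$. Hence
$$\|z\|^2\le\frac\kappa n\|z\|_{\pi_t}^2,\qquad \|z\|_{\pi_t}^2\le n\kappa\|z\|^2,\qquad \alpha\|z\|_{\pi_{t\pm1}}^2\le\|z\|_{\pi_t}^2,\tag{8}$$
where $\pi_{-1}:=\pi_0$.

For statement 1, substitute $W_j=\Pi_jP_j\Pi_j^{-1}$ in $\Phi_{t,s}$. Each inner factor $\Pi_j^{-1}\Pi_{j-1}$ is at least $\alpha I$. The two outer diagonal factors together contribute at least $\kappa^{-2}$.

Next, split $z=(\mathbf 1^\top z)\pi_t+z^\perp$ with $\mathbf 1^\top z^\perp=0$. This splitting is orthogonal for $\|\cdot\|_{\pi_t}$ and is preserved by $W_t$. Therefore
$$\|W_tz\|_{\pi_t}^2\le\beta^2\|z\|_{\pi_t}^2+(1-\beta^2)(\mathbf 1^\top z)^2\le\|z\|_{\pi_t}^2.\tag{9}$$
The matrix $P_t^\top=\Pi_tW_t^\top\Pi_t^{-1}$ is the adjoint of $W_t$ for this norm. It is column-stochastic and fixes $\pi_t$, so it also satisfies (9).

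Iterate (8) and (9) on zero-sum vectors, forward in time for $\Phi_{t,s}$ and backward for $\Psi_{t,s}^\top$. This gives statement 2.

For statement 3, increasing $\delta$ only weakens Assumption 1. We may thus take $\delta=(1+\eta)\lambda$ with $0\le\eta\le\eta_0$. Then $\alpha=\beta-\eta\lambda\ge1/3$ and $\alpha-\beta^2=\lambda(\beta-\eta)$. Define
$$H=\frac{1+\beta}{\beta-\eta}\in[2,4].$$
Direct substitution gives
$$\frac\lambda2\le1-q\le\lambda,\qquad \alpha H=\beta^2H+1-\beta^2,\qquad (1-2\eta)H\le1+\frac1\alpha\le H.\tag{10}$$
By (8)–(10),
$$\|W_tz\|_{\pi_{t+1}}^2\le q\|z\|_{\pi_t}^2+(1-q)H(\mathbf 1^\top z)^2 .$$
The sum $\mathbf 1^\top z$ is conserved and $(\mathbf 1^\top z)^2\le\|z\|_{\pi_s}^2$. Induction yields $\|\Phi_{t,s}z\|_{\pi_t}^2\le H\|z\|_{\pi_s}^2$, so $\|\Phi_{t,s}\|\le2\kappa$ by (8). The same argument applies to $\Psi_{t,s}^\top$. ∎

## Appendix B. Convergence of Echo-Push-Sum

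As above, take $\delta=(1+\eta)\lambda$ with $0\le\eta\le\eta_0$. Raising a smaller $\delta$ to $\lambda$ does not change $\tau$. By (4),
$$\delta\tau\ge1+\ln\kappa+\kappa\eta.\tag{11}$$

For an integer $m$, let $T=6m$, $N=R+T$ and $\mathcal I=\{R,\dots,R+3m-1\}$. Define forward and backward probability vectors by
$$v_0=\pi_0,\quad v_{t+1}=W_tv_t,\qquad\qquad u_N=\pi_{N-1},\quad u_t=P_t^\top u_{t+1}.$$

**Lemma 4 (Overlap).** If $m\ge2\cdot10^6\,\tau$, then
$$\Gamma:=\frac n{9m^2}\sum_{s,t\in\mathcal I,\ s\le t}v_s^\top u_t\ \ge\ \Gamma_0:=10^{-10}\kappa^{-2}.$$

The proof shows that a small overlap would force the equilibrium weights to rise and then fall at almost the maximal speed. Bounded skewness cannot sustain this for long.

*Proof.* Put $D_t=H-\|v_t\|_{\pi_t}^2$ and $E_t=H-\|u_t\|_{\pi_{t-1}}^2$. By (9) and (10),
$$\|v_t\|_{\pi_{t-1}}^2\le\alpha(H-qD_{t-1}),\qquad \|u_t\|_{\pi_t}^2\le\alpha(H-qE_{t+1}).\tag{12}$$
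With (8), this gives $D_t\ge qD_{t-1}$ and $E_t\ge qE_{t+1}$. Since $D_0=E_N=H-1$, all $D_t$ and $E_t$ are nonnegative.

**(Step 1: one switching time per node.)** In this step all time indices range over $\mathcal I$. Let $G_i=\sum_{s\le t}v_{s,i}u_{t,i}$. Let $t_i$ be the largest element of $\{R,\dots,R+3m\}$ with $\sum_{t<t_i}v_{t,i}\le\sqrt{G_i}$.

We claim that $\sum_{t\ge t_i}u_{t,i}\le\sqrt{G_i}$. The sum is empty if $t_i=R+3m$. Otherwise the claim follows from
$$\sum_{s\le t_i}v_{s,i}>\sqrt{G_i},\qquad \Big(\sum_{s\le t_i}v_{s,i}\Big)\Big(\sum_{t\ge t_i}u_{t,i}\Big)\le G_i .$$

Define
$$(a_{t,i},b_{t,i},p_{t,i})=\begin{cases}(\pi_{t-1,i},\ \pi_{t,i},\ u_{t,i}),&t<t_i,\\ (\pi_{t,i},\ \pi_{t-1,i},\ v_{t,i}),&t\ge t_i.\end{cases}$$
We drop the subscripts when they are clear. Then $\sum_i(a+b)=2$ and $\sum_ip=2-e_t$, where
$$e_t=\sum_{i:\,t<t_i}v_{t,i}+\sum_{i:\,t\ge t_i}u_{t,i}.$$
By Cauchy–Schwarz,
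$$\sum_{t\in\mathcal I}e_t\le2\sum_i\sqrt{G_i}\le6m\sqrt\Gamma.\tag{13}$$

**(Step 2: the second moments are almost extremal.)** The definitions and (12) give
$$\sum_i\frac{p^2}a\le2H-D_t-E_t,\qquad \sum_i\frac{p^2}b\le2\alpha H .$$
By Cauchy–Schwarz, $\sum_ib\ge(2-e_t)^2/(2\alpha H)\ge2(1-e_t)/(\alpha H)$. Expand the square below, and use $\sum_ia=2-\sum_ib$ and then (10):
$$\sum_i\frac{(p-Ha)^2}a+D_t+E_t\le2H\Big[H-(1-e_t)\Big(1+\frac1\alpha\Big)\Big]\le32(2\eta+e_t)=:\xi_t.\tag{14}$$
By (13), the mean $\bar\xi$ of $\xi_t$ over $\mathcal I$ satisfies $\bar\xi\le64(\eta+\sqrt\Gamma)$.

**(Step 3: the drift constraint has little slack.)** Let $r=a-\alpha b$. Condition (3) gives
$$0\le r\le2\delta a,\qquad r/b\le\alpha^{-1}-\alpha\le4\delta .$$
Consider the two differences
$$\alpha^{-1}\|v_t\|_{\pi_{t-1}}^2-\|v_t\|_{\pi_t}^2\qquad\text{and}\qquad\alpha^{-1}\|u_t\|_{\pi_t}^2-\|u_t\|_{\pi_{t-1}}^2 .$$
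Every coordinate contributes a nonnegative amount to each. Keep the coordinates with $t\ge t_i$ in the first and the other coordinates in the second. By (12),
$$\sum_i\frac{p^2r}{\alpha ab}\le(D_t-qD_{t-1})+(E_t-qE_{t+1}).$$

If $p\ge a$, then $r\le p^2r/(\alpha ab)$, because $a\ge\alpha b$. If $p<a$, then $r\le2\delta a\le2\delta(p-Ha)^2/a$, because $H\ge2$. Hence
$$\sum_ir_{t,i}\le(D_t-qD_{t-1})+(E_t-qE_{t+1})+2\delta\xi_t.\tag{15}$$

Choose $t'$ in the first third of $\mathcal I$ and $t''$ in the last third with $\xi_{t'}+\xi_{t''}\le3\bar\xi$. Let $\mathcal I'$ be the middle third, and put $\mathcal R=\sum_{t\in\mathcal I'}\sum_ir_{t,i}$. Summing (15) over $t'\le t\le t''$ and using (14) gives
$$\mathcal R\le D_{t''}+E_{t'}+(1-q+2\delta)\sum_{t\in\mathcal I}\xi_t\le3\bar\xi+9\delta m\bar\xi\le12\,\delta m\,\bar\xi.\tag{16}$$

**(Step 4: bounded skewness forces slack.)** For any function $\psi$, the sum
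$$\sum_{t\in\mathcal I'}\big(\psi(b_{t,i})-\psi(a_{t,i})\big)$$
telescopes separately over $t<t_i$ and $t\ge t_i$. It is therefore at most twice the oscillation of $\psi$ on $[1/(n\kappa),\kappa/n]$.

Set $\mu=\delta m/(96n)$. Call $t\in\mathcal I'$ *flat* if $b_{t,i}\le\mu$ for all $i$, and let $m_0$ be the number of flat times.

First take $\psi(x)=\min\{x,\mu\}$. Then
$$\psi(b)-\psi(a)\ge\psi(b)-\psi(\alpha b)-r\ge\delta b\,\mathbb 1\{b\le\mu\}-r .$$
At every time, $\sum_ib\ge\alpha\ge1/3$. Summing over nodes and times gives
$$\delta m_0\le6n\mu+3\mathcal R.\tag{17}$$

Next take $\psi=\ln$, whose oscillation is $2\ln\kappa$. We have $\ln(b/a)\ge1-a/b=\delta-r/b$. At flat times we use $r/b\le4\delta$. At any other time, one of $\pi_{t-1},\pi_t$ has an entry above $\mu$, so $b_{t,i}\ge\alpha\mu/\kappa\ge\mu/(3\kappa)$ for all $i$. Summing over times and averaging over nodes gives
$$\delta m\le4\ln\kappa+4\delta m_0+\frac{3\kappa}{n\mu}\mathcal R.\tag{18}$$

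**(Step 5: comparison.)** By (11), $\delta m\ge16(1+\ln\kappa)$ and $\delta m\ge2\cdot10^6\kappa\eta$. Substituting (17) into (18) yields
$$\frac{\delta m}2\le12\Big(1+\frac{24\kappa}{\delta m}\Big)\mathcal R .$$
With (16) and the bound on $\bar\xi$, this becomes
$$1\le2\cdot10^4\Big(1+\frac{24\kappa}{\delta m}\Big)\big(\eta+\sqrt\Gamma\big).$$
The terms containing $\eta$ contribute at most $0.2+0.24<1/2$. Also $1+24\kappa/(\delta m)\le2.5\kappa$. Thus $\sqrt\Gamma\ge10^{-5}/\kappa$. ∎

**Proof of Lemma 3.** Let $m$ be the least integer satisfying
$$m\ge2\cdot10^6\tau,\qquad \kappa^2e^{-3\lambda m/4}\le\nu\Gamma_0/8 .$$
Put $T=6m$ and $c_*=\kappa^{-3}\alpha^T\Gamma_0/8$. Let $R\ge1$ be the least integer with
$$3\kappa\alpha^{-T/2}e^{-\lambda R/4}\le\nu c_* .$$
Since $\ln(1/\alpha)\le3\lambda$, we have $R+T=O(\tau+\lambda^{-1}\ln(1/\nu))$.

*Most weights exceed the floor.* Unrolling (6) gives
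$$z_N=\Phi_{N,R}z_R+T^{-2}\sum_{R\le s\le t<N}\Phi_{N,t}z_s .$$
For $z_0=\mathbf 1\ge(n/\kappa)v_0$, nonnegativity gives $z_s\ge(n/\kappa)v_s$. By Lemma 1(1),
$$c\ge\kappa^{-3}\alpha^Ty,\qquad y:=\frac n{T^2}\sum_{s,t\in\mathcal I,\ s\le t}\Psi_{N,t}v_s .$$
Because $\Psi_{N,t}^\top\pi_{N-1}=u_t$, we have $\pi_{N-1}^\top y=\Gamma/4$.

The sum defining $y$ has at most $T^2/4$ terms. In each of them $N-t\ge3m$, and $\|v_s\|\le2\sqrt{\kappa/n}$ since $D_s\ge0$. Lemma 1 therefore gives $\|Qy\|\le\frac12\sqrt n\,\kappa^{3/2}e^{-3\lambda m/4}$. As $\|I-\mathbf 1\pi_{N-1}^\top\|\le2\sqrt\kappa$,
$$\Big\|y-\frac\Gamma4\mathbf 1\Big\|=\|(I-\mathbf 1\pi_{N-1}^\top)Qy\|\le\sqrt n\,\nu\,\Gamma_0/8 .$$
By Lemma 4, at most $\nu^2n$ entries of $y$ are below $\Gamma_0/8$. So $c_i<c_*$ for at most $\nu^2n$ nodes. The entries of $A\mathbf 1$ lie in $[0,1]$ at those nodes and equal $1$ elsewhere. Hence $\|A\mathbf 1-\mathbf 1\|\le\nu\sqrt n$, and $A\mathbf 1=\mathbf 1$ if $\nu^2n<1$.

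*Zero-sum inputs are suppressed.* If $\mathbf 1^\top z_0=0$, then $\|z_R\|_{\pi_R}\le e^{-\lambda R/4}\|z_0\|_{\pi_0}$. By (8), $\|z_s\|_{\pi_t}\le\alpha^{-(t-s)/2}\|z_s\|_{\pi_s}$. Induction in (6), using (9), gives
$$\|z_t\|_{\pi_t}\le\big(\alpha^{-1/2}(1+1/T)\big)^{t-R}\|z_R\|_{\pi_R},\qquad R\le t\le N.$$
Thus $\|BQ\|\le3\kappa\alpha^{-T/2}e^{-\lambda R/4}\le\nu c_*$, and $\|AQ\|\le\nu$.

Finally, $A-J=AQ+(A\mathbf 1-\mathbf 1)\mathbf 1^\top/n$ has norm at most $2\nu$. ∎

## Appendix C. Proof of Theorem 2

Assumption 1 is invariant under time shifts, so each routine can start in any round.

We first analyze (7). Put $\nu=\omega/(24\kappa^2)$ and suppose that
$$\mathbf 1^\top C=\mathbf 1^\top,\quad P\mathbf 1=\mathbf 1,\quad \|C\|,\|P\|\le2\kappa,\quad \|CQ\|,\|QP\|,\|A-J\|\le2\nu.\tag{19}$$
Then $M\mathbf 1=\mathbf 1$ and $\mathbf 1^\top M=\mathbf 1^\top$. Substituting $I-A=Q-(A-J)$ gives
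$$M-J=CQ+QP-(CQ)(QP)+(I-C)(A-J)(I-P).$$
Hence $\|M-J\|\le2\nu(3+9\kappa^2)\le\omega$.

In cases (b)–(d), let $C$ be a product $\Phi$ of length $O(\lambda^{-1}\ln(\kappa/\nu))$. It satisfies (19) by Lemma 1. It remains to choose $A$ and $P$.

**Case (b).** Take $A$ from Lemma 3. With $\Theta_t=\mathrm{diag}(\theta_{t,i})$ we have $P_t=\Theta_t^{-1}W_t\Theta_t$, so weight-aware nodes can apply $P_t$. Let $P$ be a product $\Psi$ of the same length as $C$. Lemma 1 gives (19).

**Case (c).** Use Lemma 3 with accuracy $\min\{\nu,1/(2\sqrt n)\}$ for both $A$ and $P$. Then $P\mathbf 1=\mathbf 1$, $\|QP\|\le\|P-J\|\le2\nu$ and $\|P\|\le2$.

**Case (d).** Here $\alpha\ge(1+\beta)/2\ge\sqrt\beta$. Use ordinary Push-Sum, $A=\mathrm{diag}(\Phi\mathbf 1)^{-1}\Phi$, with a product $\Phi$ of length $R$. Then $A\mathbf 1=\mathbf 1$. Lemma 1(1) gives $\Phi\mathbf 1\ge\kappa^{-2}\alpha^R\mathbf 1$, so Lemma 1(2) yields
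$$\|A-J\|=\|AQ\|\le\kappa^3(\beta\alpha^{-3/2})^R\le\kappa^3\beta^{R/4}.$$
Thus $R=O(\lambda^{-1}\ln(\kappa/\nu))$ suffices. Another run of the same routine supplies $P$.

**Case (a).** By case (b), we may assume $\delta>(1+\eta_0)\lambda$. Then $\kappa/\lambda\le(1+1/\eta_0)\tau$. We use the standard rescaling to a doubly-stochastic matrix (compare [18]):
$$\widetilde W_t=I-\Theta_t+W_t\Theta_t=I-\Theta_t+\Theta_tP_t .$$
Drop the index $t$ and let $\mathbf 1^\top x=0$. Convexity, followed by (9) with $z=\Pi x$, gives
$$\|x\|^2-\|\widetilde Wx\|^2\ge\sum_i\theta_i\big(x_i^2-(Px)_i^2\big)\ge(1-\beta^2)\sum_i\theta_i(x_i-\pi^\top x)^2\ge\frac\lambda\kappa\|x\|^2 .$$
A product of $\lceil2(\kappa/\lambda)\ln(1/\omega)\rceil$ such matrices is an $\omega$-averager.

**Case (e).** Each $W_t$ is irreducible. So $I+W_t$ strictly enlarges the support of any nonzero nonnegative vector whose support is not full. Every product of $n-1$ consecutive factors $I+W_t$ is therefore positive.

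Let $B$ and $B'$ be two successive such products. Node $j$ divides its input by $nB_{1j}$, and applying $B$ leaves the exact mean at node 1. All other nodes reset their values to zero. After $B'$ is applied, node $i$ divides by $B'_{i1}$. This realizes $J$. ∎

## Appendix D. Proof of Theorem 3

Averagers preserve means, so $\bar y^{(k)}=\bar g^{(k)}$ and $\bar x^{(k+1)}=\bar x^{(k)}-\bar g^{(k)}/(2L)$. Write $|\mathbf z|^2=\frac1n\mathbb E\|\mathbf z\|_F^2$ and $\hat\sigma^2=\sigma^2/S$. Set
$$X_k=L^2|Q\mathbf x^{(k)}|^2,\quad Y_k=|Q\mathbf y^{(k)}|^2,\quad V_k=X_k+Y_k,\quad Z_k=\mathbb E\|\bar g^{(k)}\|^2 .$$

*Consensus error.* An averager satisfies $QM=(M-J)Q$. Hence $X_{k+1}\le2\omega^2V_k$. Splitting $\mathbf g^{(k+1)}-\mathbf g^{(k)}$ into two noise terms and a difference of true gradients gives
$$Y_{k+1}\le4\omega^2\big(Y_k+2\hat\sigma^2+L^2|\mathbf x^{(k+1)}-\mathbf x^{(k)}|^2\big).$$
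Separating the mean from its orthogonal complement gives
$$L^2|\mathbf x^{(k+1)}-\mathbf x^{(k)}|^2\le Z_k/4+2X_k+2X_{k+1}.$$
Since $\omega\le1/15$, these bounds imply
$$V_{k+1}\le\omega^2(11V_k+8\hat\sigma^2+Z_k)\le\tfrac12V_k+8\omega^2\hat\sigma^2+\tfrac18Z_k .$$
With all sums over $0\le k<K_0$, we obtain
$$\sum V_k\le2V_0+16K_0\omega^2\hat\sigma^2+\tfrac14\sum Z_k.\tag{20}$$
The initialization gives $V_0\le\omega_0^2(\zeta^2+\hat\sigma^2)\le L\Delta+\omega^2\hat\sigma^2$.

*Descent.* The conditional mean of $\bar g^{(k)}$ is $h_k=\frac1n\sum_i\nabla f_i(x_i^{(k)})$. It satisfies
$$\mathbb E\|h_k-\nabla f(\bar x^{(k)})\|^2\le X_k,\qquad \mathbb E\|h_k\|^2\ge Z_k-\hat\sigma^2/n .$$
Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ then give
$$\mathbb E\|\nabla f(\bar x^{(k)})\|^2\le4L\,\mathbb E\big[f(\bar x^{(k)})-f(\bar x^{(k+1)})\big]-\tfrac12Z_k+X_k+\frac{\hat\sigma^2}n.\tag{21}$$

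Add $X_k$ to both sides of (21), sum over $k$, and apply (20). The $Z_k$ terms cancel, and
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac2{K_0}\sum\big(\mathbb E\|\nabla f(\bar x^{(k)})\|^2+X_k\big)\le\frac{16L\Delta}{K_0}+\frac{2\hat\sigma^2}n+72\omega^2\hat\sigma^2 .$$
We have $\hat\sigma^2\le\min\{\sigma^2,n\epsilon^2/6\}\le\varsigma\epsilon^2$. Each of the three terms is thus at most $\epsilon^2/3$.

The algorithm uses at most $(K_0+1)S+2K_0R_{\rm av}(\omega)+R_{\rm av}(\omega_0)$ rounds. The last claim follows from Theorem 2(a) and $\ln(1/\omega)=O(\Lambda)$. ∎

## Appendix E. Proof of Proposition 2

We first attach a slow matrix to every equilibrium vector.

**Lemma 5.** For every positive probability vector $\pi$, there is a nonnegative, primitive, column-stochastic matrix $W(\pi)$ with equilibrium $\pi$ and $\beta_\pi\le\beta$ that has the following property. Split $\{1,\dots,n\}$ into any three consecutive nonempty intervals, with $\pi$-masses $X,F,Y$. If
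$$(1+F/X)(1+F/Y)\ge\beta^{-2},\tag{22}$$
then no node of the first interval sends to a node of the third.

*Proof.* On $[0,1]$, put $\ell(x)=\beta^2+(1-\beta^2)x$ and $\varphi(x)=x/\ell(x)$. The map $\varphi$ is an increasing bijection, and $1-\varphi(x)=\beta^2(1-x)/\ell(x)$. Thus $\varphi$ multiplies the odds $x/(1-x)$ by $\beta^{-2}$.

Define a linear operator on the step functions in $L^2[0,1]$ by
$$\mathcal T\,\mathbb 1_{[0,x]}=\ell(x)\,\mathbb 1_{[0,\varphi(x)]} .$$
It preserves integrals and fixes constants. For $x<x'$, the function $\mathcal T\mathbb 1_{(x,x']}$ is positive on $(0,\varphi(x'))$ and zero beyond $\varphi(x')$.

Let $\chi_x=\mathbb 1_{[0,x]}-x$. Then $\mathcal T\chi_x=\ell(x)\chi_{\varphi(x)}$. For $x\le y$ we have $\langle\chi_x,\chi_y\rangle=x(1-y)$, and therefore
$$\langle\mathcal T\chi_x,\mathcal T\chi_y\rangle=\ell(x)\ell(y)\varphi(x)(1-\varphi(y))=\beta^2\langle\chi_x,\chi_y\rangle .$$
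The functions $\chi_x$ span the mean-zero step functions. So $\mathcal T$ multiplies the norm of every such function by exactly $\beta$.

Let $x_j=\pi_1+\dots+\pi_j$ and $I_j=(x_{j-1},x_j]$, and set
$$W_{ij}=\pi_j^{-1}\langle\mathbb 1_{I_i},\mathcal T\mathbb 1_{I_j}\rangle .$$
Then $W\ge0$, $\mathbf 1^\top W=\mathbf 1^\top$ and $W\pi=\pi$. The map $z\mapsto\sum_j(z_j/\pi_j)\mathbb 1_{I_j}$ is an isometry from $\|\cdot\|_\pi$ into $L^2$. Under it, $W$ is $\mathcal T$ followed by an orthogonal projection. Hence $\|Wz\|_\pi\le\beta\|z\|_\pi$ for zero-sum $z$, which means $\beta_\pi\le\beta$.

Finally, $W_{ij}>0$ exactly when $x_{i-1}<\varphi(x_j)$. This holds whenever $i\le j+1$, so $W$ is primitive. Condition (22) says that $X+F\ge\varphi(X)$, which gives the required zeros. ∎

**Proof of Proposition 2.** Put
$$n_0=\lfloor n/3\rfloor\ge n/4,\qquad b=\lceil18n/\tau\rceil\le\frac{19n}{\min\{n,\tau\}},\qquad s=\lfloor n_0/b\rfloor .$$
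Then $n_0/b\ge\min\{n,\tau\}/76\ge1$, so $s\ge\min\{n,\tau\}/152$. The blocks
$$\mathcal F_j=\{n_0+(j-1)b+1,\dots,n_0+jb\},\qquad 1\le j\le s,$$
lie between $\mathcal N_1$ and $\mathcal N_2$. We verify (22) with $\mathcal F_j$ as the middle interval.

*Case $\tau_0\ge\tau_1$.* This case includes all $\delta\le\lambda$. Take $\pi_i\propto\kappa^{(i-1)/(n-1)}$ and $W_t=W(\pi)$ for all $t$.

Shifting the first interval by $b$ places gives $1+F/X\ge\kappa^{b/n}$. Monotonicity of the weights gives $1+F/X\ge1+b/n$. Since $9n/\tau_0\le b\le n$,
$$\ln(1+F/X)\ge\frac bn\max\Big\{\ln\kappa,\frac12\Big\}\ge\frac{b(1+\ln\kappa)}{3n}\ge3\lambda\ge2\ln\frac1\beta .$$
So (22) holds for every block. Any $s$ consecutive rounds form a sweep with $U_j=\{i>n_0+jb\}$.

*Case $\tau_1>\tau_0$.* Let $\mathrm{dist}$ be the cyclic distance on $\mathbb Z_n$. Let $\pi^{(j)}$ be proportional to
$$w_i^{(j)}=\max\big\{1,\ \kappa\,\alpha^{\lceil\mathrm{dist}(i,\mathcal F_j)/b\rceil}\big\},\qquad 0^0:=1 .$$
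These weights lie in $[1,\kappa]$. Their sum does not depend on $j$, by rotation symmetry. Passing to an adjacent block changes each exponent by at most one. Hence $\pi^{(j)}$ and $\pi^{(j+1)}$ satisfy (3).

We compute with unnormalized masses, so $F=b\kappa$. Each positive exponent occurs at no more than $2b$ nodes. Since $n\le2b\tau_1$,
$$X+Y\le n+2b\kappa\Big(\frac1\delta-1\Big)\le2b\kappa\Big(\frac1\lambda-1\Big)=\frac{2F\beta}\lambda .$$
The function $x\mapsto\ln(1+F/x)$ is convex, so
$$(1+F/X)(1+F/Y)\ge\Big(1+\frac{2F}{X+Y}\Big)^2\ge\Big(1+\frac\lambda\beta\Big)^2=\beta^{-2}.$$

First use $W(\pi^{(1)}),\dots,W(\pi^{(s)})$. These rounds form a sweep with $U_j=\{i>n_0+jb\}$.

Then use the equilibria $\pi^{(s)},\dots,\pi^{(1)}$, applying Lemma 5 with the node order reversed. Condition (22) is symmetric in $X$ and $Y$, so these rounds form a sweep with $U_j=\{i\le n_0+(s-j)b\}$.

Repeat these $2s$ rounds periodically. Consecutive equilibria belong to equal or adjacent blocks, so Assumption 1 holds. ∎

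## Appendix F. Proof of Theorem 1

Let $\mathcal V_k\subseteq\mathbb R^d$ be the vectors supported on the first $k$ coordinates, and let $\mathrm{prog}(x)=\min\{k:x\in\mathcal V_k\}$. We use the following known construction. Our $h_1,h_2$ are one half of those in [12].

**Lemma 6 ([11, Lemma 2] and [12, Lemma 4]).** For every $d$, there are $152$-smooth functions $h_1,h_2$ and $h=h_1+h_2$ on $\mathbb R^d$ such that:

1. $h(0)-\inf h\le12d$ and $\|\nabla h\|_\infty\le23$;
2. $\|\nabla h(x)\|\ge1$ whenever the $d$-th coordinate of $x$ is zero;
3. $\nabla h(\mathcal V_k)\subseteq\mathcal V_{k+1}$ for every $k$;
4. $\nabla h_1(\mathcal V_k)\subseteq\mathcal V_k$ for odd $k$, and $\nabla h_2(\mathcal V_k)\subseteq\mathcal V_k$ for even $k$.

Set
$$a=1216\,\epsilon/L,\qquad d=\big\lfloor L\Delta/(1.2\cdot10^5\epsilon^2)\big\rfloor\ge8,\qquad \tilde h(x)=8\epsilon a\,h(x/a),$$
and scale $h_1,h_2$ in the same way. The three scaled functions are $L$-smooth. Moreover, $\tilde h(0)-\inf\tilde h\le\Delta$, and $\|\nabla\tilde h\|\ge8\epsilon$ on $\mathcal V_{d-1}$.

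**(Step 1: the noise term.)** This is the argument of [11, 16]. Take $f_i=\tilde h$ for all $i$ and $W_t=J$. Let $p=(1+\sigma^2/(184\epsilon)^2)^{-1}$. At $x$, the oracle returns $\nabla\tilde h(x)$ with coordinate $\mathrm{prog}(x)+1$, if it exists, multiplied by an independent $\mathrm{Bernoulli}(p)/p$. This oracle is unbiased. Its variance is at most $(184\epsilon)^2(1-p)/p=\sigma^2$.

In one round, the largest value of $\mathrm{prog}$ in the network increases by at most one. It does so with conditional probability at most $\min\{1,np\}$.

If $K\min\{1,np\}\le d/2$, Markov's inequality gives $\hat x\in\mathcal V_{d-1}$ with probability at least $1/2$. Then $\mathbb E\|\nabla f(\hat x)\|^2\ge32\epsilon^2$. A successful algorithm must therefore have
$$K>\frac d2\max\Big\{1,\frac1{np}\Big\}=\Omega\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{n\epsilon^4}\Big).$$
This proves the theorem when $\min\{n,\tau\}<76$.

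**(Step 2: the network instance.)** Otherwise, use the network of Proposition 2 with exact gradients. Let $f_i=\tilde h_1$ on $\mathcal N_1$, $f_i=\tilde h_2$ on $\mathcal N_2$, and $f_i=0$ elsewhere.

Then $f=(n_0/n)\tilde h$, so $\|\nabla f\|\ge2\epsilon$ on $\mathcal V_{d-1}$. Lemma 6 gives $\nabla h_2(0)=0$ and $\|\nabla h_1(0)\|\le23$. Hence Assumption 2 holds with $\zeta^2=(184\epsilon)^2\le L\Delta$.

**(Step 3: each sweep reveals at most two coordinates.)** Suppose all stored vectors lie in $\mathcal V_k$ at the start of a sweep with $\mathcal N_2\subseteq U_s$. Let $k'$ be the least even integer with $k'\ge k$. We claim that after $j$ rounds of the sweep, nodes in $U_j$ hold only vectors in $\mathcal V_{k'}$, and all nodes hold only vectors in $\mathcal V_{k'+1}$.

The claim holds for $j=0$. Assume it holds for $j$.

- Nodes in $U_j$ have loss $\tilde h_2$ or $0$, so their next gradients stay in $\mathcal V_{k'}$.
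- Nodes outside $U_j$ have loss $\tilde h_1$ or $0$, so their next gradients stay in $\mathcal V_{k'+1}$.
- Nodes in $U_{j+1}\subseteq U_j$ receive only from $U_j$.

This proves the claim for $j+1$. For a sweep with $\mathcal N_1\subseteq U_s$, exchange the parities.

After $K$ rounds, all stored vectors thus lie in $\mathcal V_{2\lceil K/s\rceil}$. Success requires $2\lceil K/s\rceil\ge d$, and so
$$K\ge\frac{sd}4=\Omega\Big(\min\{n,\tau\}\frac{L\Delta}{\epsilon^2}\Big).$$
Choosing whichever of the two instances gives the larger bound completes the proof. ∎
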